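\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[mathscr]{euscript}
\usepackage{enumerate}
\usepackage[margin=1.0in]{geometry}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}[lemma]{Corollary}
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{observ}{Observation}

\newcommand{\FMP}{\mathrm{FMP}}
\newcommand{\T}{\mathscr{T}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\I}{\mathscr{I}}

\title{When Does the Fractional Marriage Problem\\ Have a Marriage Theorem? Two Dichotomies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
In Lenchner's Fractional Marriage Problem (FMP) each girl lists the mixtures of boys she will accept, and one mixture per girl must be chosen without overdrawing any boy. The problem is NP-Complete, although its classical special case is governed by Hall's Theorem. We ask which restrictions on the form of the lists bring a marriage theorem back. When the input gives each boy a supply between $0$ and $2$, we answer this for every set of permitted lists. If, up to translation and one common scaling, each list is the set of integer bases of a polymatroid, then Hall's condition with rounded supplies decides the problem in polynomial time. In all other cases the problem is NP-Complete. The bound $2$ cannot be lowered unless P = NP.

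When all supplies equal $1$, further tractable classes appear, including relatives of 2-SAT and Horn-SAT. Here we treat two-level lists, in which each boy occurs with at most two different fractions, zero included. For every finite set of such lists, either the problem is NP-Complete, or it is decided in polynomial time by a weighted Hall condition together with a unit propagation test. No closure property is assumed of the set of lists. Arbitrary lists with unit supplies remain unclassified.

\section{Introduction}

Many rounding algorithms finish by turning a fractional assignment into an integral one. They can do so because, for the classical marriage problem (CMP), the obvious counting obstruction is the only obstruction.

\begin{theorem}\label{thm:hall} \textbf{Hall's Marriage Theorem \cite{Hall}}
Suppose each of finitely many girls has a list of boys. The girls can be given distinct boys from their lists if and only if, for every set $S$ of boys, at most $|S|$ girls have lists contained in $S$.
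\end{theorem}

With rounding in mind, Lenchner \cite{Lenchner} introduced the Fractional Marriage Problem. There is a set $G$ of girls and a set $B$ of boys. A \textbf{tradeoff} is a rational vector $t\in[0,1]^B$ whose entries, called fractions, sum to $1$. Each girl $g$ has a finite nonempty set $\T_g$ of tradeoffs, which we call her \textbf{list}. A solution chooses $t_g\in\T_g$ for each $g$ so that $\sum_g t_g(b)\le 1$ for every boy $b$. Lenchner proved that the FMP is NP-Complete, even if all nonzero fractions are $\frac12$, so that it has no Hall-like theorem unless NP = co-NP. He asked for tractable special cases beyond the CMP, and what becomes of 2-SAT, Horn-SAT and XOR-SAT inside the FMP.

We ask for a classification, in the manner of Schaefer's theorem for satisfiability \cite{Schaefer}. Given a set $\Gamma$ of lists, let $\FMP(\Gamma)$ be the problem in which each girl's list must be a member of $\Gamma$, up to a one-to-one renaming of the boys. Thus a member of $\Gamma$ is a form whose \textbf{slots} are to be filled with distinct boys. \emph{For which $\Gamma$ is there a marriage theorem, and is every other case NP-Complete?}

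We also consider $\FMP_\kappa(\Gamma)$, where the input gives each boy a rational \textbf{supply} $c(b)$ with $0\le c(b)\le\kappa$ and we require $\sum_g t_g(b)\le c(b)$. This is the situation in which there are $\kappa$ copies of each boy, part of which is already committed. For finite $\kappa\ge1$ it is still a subclass of the FMP. Divide all fractions and supplies by $\kappa$, use up the surplus of each boy with a girl who has a single tradeoff, and pad the tradeoffs with \textbf{private} boys, meaning boys who occur in only one list.

Our first main result, Theorem \ref{thm:line}, gives an explicit dividing line for $\FMP_2(\Gamma)$, for every $\Gamma$. Our second, Theorem \ref{thm:two}, gives a dichotomy for $\FMP(\Gamma)$ itself when $\Gamma$ is a finite set of two-level lists. One algorithm, using only linear programming and unit propagation, covers the whole tractable side of that dichotomy. In particular, nothing like the Gaussian elimination modulo $2$ used for XOR-SAT is ever needed there.

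The closest earlier work concerns Boolean constraint problems in which each variable occurs twice. Feder \cite{Feder} showed that if both constants are available, any relation that is not a delta-matroid makes such a problem as hard as its unrestricted version. Feder and Ford \cite{FF} studied the bipartite and multipartite versions, and later developments are described in \cite{KKR}. We borrow from this work the principle that a failure of exchange yields fan-out. Hommelsheim, Jehmlich and M\"uhlenthaler \cite{HJM} recently classified maximum rainbow matching in graphs by the form of the color classes. Their tractable forms are the complete multipartite graphs, whose edges are the bases of rank two matroids. They maximize the number of colors represented, whereas we must satisfy every girl. For single boys in two sizes, a related classification appears in the scheduling work of Lenstra, Shmoys and Tardos \cite{LST}.

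Two difficulties separate our setting from these. A list may ask for a boy in many unevenly spaced amounts, and a gadget has no direct way to confine a girl to two of them. Also, with unit supplies, we are given no constants, and we cannot connect slots as we please, since the fractions dictate which slots can interact.

\medskip

The paper proceeds as follows. Section \ref{sec:tokens} isolates the two components from which all our reductions are built. Section \ref{sec:hall} derives the marriage theorem for polymatroid lists from classical results, and Section \ref{sec:line} shows that for $\FMP_2$ everything else is hard. Section \ref{sec:two} treats unit supplies. We close with some open problems.

\section{Tokens, Forks and Triples}\label{sec:tokens}

\begin{definition}
A \textbf{network} consists of finitely many agents and tokens, each token being shared by two distinct agents. Each agent $v$ has a family $\F_v$ of subsets of its tokens, closed under taking supersets. A solution gives each token to one of its two agents so that the set held by each $v$ belongs to $\F_v$.
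\end{definition}

A \textbf{port} is a pair $\alpha=(v,e)$ consisting of an agent and one of its tokens. It is held if $v$ holds $e$. The other port of $e$ is its \textbf{mate} $\bar\alpha$. To \textbf{grant} a port is to remove it from its agent and treat it as permanently held. To \textbf{deny} it is to remove it and treat it as permanently not held. A family obtained by granting and denying ports is a \textbf{minor} of the original family.

Two families on three ports will matter. A \textbf{triple} is satisfied when it holds at least one port. A \textbf{fork} has a \textbf{stem} and two \textbf{tines}, and is satisfied when it holds the stem or holds both tines. The next two lemmas are standard in substance (compare \cite{Feder} and \cite[Chapter 39]{Schrijver}).

\begin{lemma}\label{lem:sat}
Solvability is NP-hard for networks made of triples and forks, with some tines granted.
\end{lemma}

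\begin{proof}
Take a CNF formula with three literals per clause and make a triple for each clause. For a literal with $m$ occurrences, make a row of $\max(m,1)$ forks. The first tine of each fork shares a token with the stem of the next. The second tine of the $i$th fork shares a token with the triple containing the $i$th occurrence. Unused tines are granted. For each variable $x$, the first stems of the rows for $x$ and $\neg x$ share a token.

Call a literal true if its row holds this last token. In the row of a false literal, every fork must hold both tines, by induction along the row. In the row of a true literal, every fork can hold its stem and leave its second tine to the triple. So the network is solvable iff the formula is satisfiable.
\end{proof}

\begin{lemma}\label{lem:fork}
Let $\F$ be a nonempty family of subsets of a finite set of ports, closed under taking supersets. Then the minimal members of $\F$ are the bases of a matroid, or $\F$ has a fork as a minor.
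\end{lemma}

\begin{proof}
Let $\I$ consist of the complements of the members of $\F$. If $\I$ is the family of independent sets of a matroid, the minimal members of $\F$ are the bases of its dual. Otherwise there are $I,J\in\I$ with $|I|<|J|$ and $I+j\notin\I$ for all $j\in J\setminus I$. Choose them with $|I\setminus J|$ least. Since $\I$ is closed under subsets, there is some $i\in I\setminus J$. By minimality we can augment $I-i$ twice from $J$, obtaining distinct $j,k\in J\setminus I$ with $I-i+j+k\in\I$.

Deny $I-i$ and grant everything outside $I+j+k$. The agent can now do without $\{i\}$ or without $\{j,k\}$, but not without $\{i,j\}$ or $\{i,k\}$. This is a fork with stem $i$.
\end{proof}

\section{A Marriage Theorem for Lists with a Common Step}\label{sec:hall}

Write $\mathbf{1}_b$ for the unit vector of $b$, and $t(S)=\sum_{b\in S}t(b)$.

\begin{definition}
Let $\delta>0$ be rational. A finite set of vectors $\T$ has \textbf{step} $\delta$ if, whenever $t,t'\in\T$ and $t(b)>t'(b)$, there is a $b'$ with $t(b')<t'(b')$ such that $t-\delta\mathbf{1}_b+\delta\mathbf{1}_{b'}\in\T$.
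\end{definition}

A classical list, in which each tradeoff is one whole boy, has step $1$. A list with a single tradeoff has every step. A girl who wants $\frac1r$ of each boy in some basis of a given rank $r$ matroid has a list of step $\frac1r$. Nonempty sets of integer vectors with step $1$ are known as M-convex sets, and are the translates of the sets of integer bases of integral polymatroids. We use the following classical fact (see \cite{Edmonds}, \cite[Chapter 4]{Murota} and \cite[Chapter 44]{Schrijver}).

\begin{theorem}\label{thm:sum} \textbf{Polymatroid Sum Theorem}
Let $\T_1,\dots,\T_n\subset\mathbb{Z}^B$ be finite nonempty sets of step $1$, and let $c\in\mathbb{Z}^B$. The function $p(S)=\sum_i\min_{t\in\T_i}t(S)$ is supermodular, and there are $t_i\in\T_i$ with $\sum_i t_i\le c$ iff $p(S)\le c(S)$ for all $S\subseteq B$.
\end{theorem}

\begin{cor}\label{cor:hall} \textbf{Marriage Theorem for a Common Step}
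Suppose every list of an instance has step $\delta$, and let the supplies $c$ be arbitrary. Put $m_g(b)=\min_{t\in\T_g}t(b)$, and let $c^*(b)$ be the largest element of $\sum_g m_g(b)+\delta\mathbb{Z}$ not exceeding $c(b)$. The instance is solvable iff
\begin{equation}\label{eq:hall}
\sum_{g\in G}\ \min_{t\in\T_g}t(S)\ \le\ c^*(S)\qquad\text{for all } S\subseteq B.
\end{equation}
This condition can be tested in polynomial time.
\end{cor}

\begin{proof}
If $t\in\T_g$ and $t(b)>m_g(b)$, exchanging against a tradeoff that attains $m_g(b)$ lowers $t(b)$ by $\delta$. Repeating this must end at exactly $m_g(b)$. Hence $(\T_g-m_g)/\delta$ is a set of integer vectors of step $1$, and replacing $c$ by $c^*$ loses no solution. Apply Theorem \ref{thm:sum} to these sets and the vector $(c^*-\sum_g m_g)/\delta$. Testing (\ref{eq:hall}) amounts to minimizing a submodular function, which takes polynomial time \cite{GLS}.
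\end{proof}

For classical lists and unit supplies, the left side of (\ref{eq:hall}) counts the girls whose lists lie in $S$, and we recover Theorem \ref{thm:hall}.

\section{The Dividing Line}\label{sec:line}

To see why the step must be common, consider a boy of supply $1$ who may be asked for $1$ by one girl and for $\frac12$ by each of two others. He is safe iff the first girl goes elsewhere or both of the others do. In other words, he is a fork. We show that a fork can be extracted from any set of lists not covered by Corollary \ref{cor:hall}.

\begin{theorem}\label{thm:line} \textbf{Dividing Line Theorem}
Let $\Gamma$ be any set of lists, finite or infinite. If the lists in $\Gamma$ have a common step, then $\FMP_\infty(\Gamma)$ is decided in polynomial time by (\ref{eq:hall}). Otherwise $\FMP_2(\Gamma)$ is NP-Complete.
\end{theorem}

The first assertion is Corollary \ref{cor:hall}, and membership in NP is clear. For hardness we need some equipment.

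A \textbf{gadget} is an instance of $\FMP_2(\Gamma)$ in which some slots are left open. Each choice of tradeoffs that respects the supplies of the gadget's own boys yields a \textbf{demand}, the vector of fractions at the open slots. A gadget will always meet the rest of an instance only through its open slots, so only its minimal demands matter.

A \textbf{wire} is a gadget with two open slots and exactly two minimal demands, $(\ell,h')$ and $(h,\ell')$, where $\ell<h$ and $\ell'<h'$. The pairs $(\ell,h)$ and $(\ell',h')$ are its \textbf{ends}. All four numbers lie in $[0,1]$. The \textbf{gap} of a pair $(\ell,h)$ is $h-\ell$, and the pair is \textbf{light} if $\ell+h\le1$.

A \textbf{staircase} is a gadget with one girl and two open slots, her other slots being filled by private boys with supplies in $[0,1]$. List its minimal demands as
\[
(x_1,y_1),\dots,(x_r,y_r),\qquad x_1<\dots<x_r,\quad y_1>\dots>y_r .
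\]
For $i<r$ we call $(x_i,x_{i+1})$ and $(y_{i+1},y_i)$ \textbf{risers}, and say that they are \textbf{partners}. Since $x_j+y_j\le1$ for all $j$, at least one of any two partners is light.

\begin{lemma}\label{lem:wire}
Every riser is an end of some wire. Moreover, any two ends of wires, equal or not, are the two ends of a single wire.
\end{lemma}

\begin{proof}
Fix a staircase with $r\ge2$. Take two copies, and fill both $x$-slots with one boy of supply $x_1+x_2\le2$. Both girls can use the first minimal demand, or exactly one can use the second, and nothing else fits. The minimal demands at the two $y$-slots are therefore $(y_1,y_2)$ and $(y_2,y_1)$. So $(y_2,y_1)$ is an end.

We move along the staircase by the following operation. Given a wire with an end $(\ell,h)$ of gap $\gamma$, and a number $a\in[0,1]$, fill that end and one slot of a new copy of the staircase with a boy of supply $a+h\le2$. The girl is allowed $a+\gamma$ if the far end of the wire makes its high demand, and only $a$ if it makes its low demand. Suppose her least demands at her other open slot under these two allowances are $u<u'$. Then the result is a wire with an end $(u,u')$.

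Now suppose that $(y_{i+1},y_i)$ is an end, with gap $\gamma$. Attaching it to the $y$-slot with $a=y_{i+1}$ shows that $(x_i,x_{i+1})$ is an end. If $i+1<r$, attach it to the $y$-slot with $a=\max(y_{i+2},\,y_{i+1}-\gamma)$ instead. Then
\[
y_{i+2}\le a<y_{i+1}\le a+\gamma<y_i ,
\]
so $(x_{i+1},x_{i+2})$ is an end. Attaching this new end to the $x$-slot with $a=x_{i+1}$ shows that $(y_{i+2},y_{i+1})$ is an end. The first assertion follows by induction.

For the second, take two disjoint wires having the desired ends, and let their other ends be $(\ell,h)$ and $(\ell',h')$. Fill these two slots with one boy of supply $\max(\ell+h',h+\ell')\le2$. He can meet either high demand but not both, so the result is the wire we want.
\end{proof}

A \textbf{socket} consists of a boy together with an end $(\ell,h)$. It places an extra load on the boy, equal to $\ell$ if the socket is held and $h$ if it is not. An instance of $\FMP_2(\Gamma)$ with three sockets \textbf{realizes} the family of those sets of held sockets for which it is solvable.

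\begin{lemma}\label{lem:realize}
If there is a light end and a fork can be realized, then $\FMP_2(\Gamma)$ is NP-hard.
\end{lemma}

\begin{proof}
Let $(\ell,h)$ be light. A boy of supply $2h+\ell\le2$ with three such sockets realizes a triple. Given a network as in Lemma \ref{lem:sat}, replace each agent by a copy of the instance realizing it. At a granted socket, subtract its low load from the supply. Replace each token by a wire whose ends match the two sockets concerned (Lemma \ref{lem:wire}), and fill its slots with the boys of those sockets. The two minimal demands of the wire correspond to the two ways of assigning the token. The resulting instance is therefore equivalent to the network, and it is built from finitely many fixed pieces.
\end{proof}

\begin{lemma}\label{lem:gap}
If no fork can be realized, then all risers of all staircases have the same gap.
\end{lemma}

\begin{proof}
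Every riser is light or has a light partner. So it is enough to realize a fork from risers $(\ell,h)$ and $(\ell',h')$, with gaps $\gamma<\gamma'$, that are either partners or both light. Take one boy with a socket $(\ell',h')$, two sockets $(\ell,h)$, and supply
\[
c=\max(2h+\ell',\ 2\ell+h').
\]
He is within his supply if the first socket is held, or if both of the others are. Otherwise his load is at least $\ell+h+h'$, which exceeds $2\ell+h'$ by $\gamma$ and $2h+\ell'$ by $\gamma'-\gamma$. So he is a fork.

It remains to check that $c\le2$. For partners this follows from $h+\ell'\le1$ and $\ell+h'\le1$. If both risers are light, then $2\ell\le1$ and $h+\ell'\le\frac{1+\gamma}{2}+\frac{1-\gamma'}{2}<1$, which again suffices.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:line}]
Let $\T\in\Gamma$, and put $m(b)=\min_{t\in\T}t(b)$. We first claim that for each $t\in\T$ and each $b$, the number $t(b)-m(b)$ is a sum of gaps of risers. Give the boys other than $b$ supplies $a$, and let $\varphi(a)$ be the least fraction of $b$ among the tradeoffs that fit these supplies. When $a$ agrees with $t$ we have $\varphi(a)=t(b)$, because no tradeoff dominates another. When $a$ is identically $1$ we have $\varphi(a)=m(b)$. Pass from the first vector to the second by raising one supply at a time. When the supply of $b'$ is raised, the old and new values of $\varphi$ are both among the $x_i$ of a single staircase, the one with the slots of $b$ and $b'$ open. This proves the claim.

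Suppose that $\Gamma$ has no common step. Then some list has two tradeoffs, so by the claim there are risers, and hence there is a light riser $(\ell,h)$. By Lemmas \ref{lem:wire} and \ref{lem:realize} we need only realize a fork. Assume this is impossible. By Lemma \ref{lem:gap} all risers have the same gap $\delta$. We reach a contradiction by showing that every $\T\in\Gamma$ has step $\delta$.

By the claim, each $t(b)-m(b)$ is a multiple of $\delta$. Associate with each boy $b$ a set $P_b$ of $(\max_{t\in\T}t(b)-m(b))/\delta$ ports. For a set $X$ of ports put
\[
a_X(b)=m(b)+\delta\,|X\cap P_b|\le1,
\]
and let $\F$ consist of those $X$ for which $a_X\ge t$ for some $t\in\T$. The minimal members of $\F$ are exactly the sets $X$ with $a_X\in\T$.

Suppose $\F$ has a fork as a minor. Let $Y$ be the set of granted ports, and let $k_b$ be the number of ports of the fork that lie in $P_b$. Ports in the same $P_b$ are interchangeable, while a stem and a tine are not, so $k_b\le2$. Take one girl with list $\T$, and give each of her boys $b$ exactly $k_b$ sockets $(\ell,h)$ and the supply
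\[
a_Y(b)+k_bh=\bigl(a_Y(b)+k_b\delta\bigr)+k_b\ell\le1+1 .
\]
The amount of $b$ left for her is $a_Y(b)$, plus $\delta$ for each of his sockets that is held. We have realized a fork, contrary to assumption.

By Lemma \ref{lem:fork}, then, the minimal members of $\F$ are the bases of a matroid. Given $t,t'\in\T$ with $t(b)>t'(b)$, choose bases $X,X'$ with $a_X=t$ and $a_{X'}=t'$ whose intersections with each set $P_{b''}$ are nested. Take $e\in(X\setminus X')\cap P_b$. Basis exchange gives $f\in X'\setminus X$ such that $X-e+f$ is a basis. If $f\in P_{b'}$, then $t(b')<t'(b')$ and $t-\delta\mathbf{1}_b+\delta\mathbf{1}_{b'}=a_{X-e+f}\in\T$. So $\T$ has step $\delta$.
\end{proof}

Thus, unless NP = co-NP, $\FMP_2(\Gamma)$ has short certificates of unsolvability only when (\ref{eq:hall}) already supplies them. The theorem also shows that the CMP lies right at the edge of tractability.

\begin{cor}
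Suppose $\Gamma$ contains a classical list with at least two boys, and any non-classical list with at least two tradeoffs. Then $\FMP_2(\Gamma)$ is NP-Complete.
\end{cor}

\begin{proof}
The first list has no step other than $1$. In a list of step $1$, any two distinct tradeoffs differ by a nonzero integer vector, so both are whole boys.
\end{proof}

\begin{observ}
For every $\kappa<2$ there is a list $\T$ with no step such that $\FMP_\kappa(\{\T\})$ is solvable in polynomial time.
\end{observ}
\noindent\textbf{Reason:} Choose a small rational $\varepsilon>0$ with $2(1-3\varepsilon)>\kappa$, and let $\T=\{(x,1-x):x\in\{0,\varepsilon,3\varepsilon\}\}$. The uneven spacing rules out any step. View boys as vertices and girls as edges. We may reject if some boy fills the second slot of two girls. Otherwise each component has at most one cycle. In each component, try all three tradeoffs for one girl on the cycle, if there is one. What remains is a forest. It is solved from the leaves inward, each girl taking as much of her leaf boy as his remaining supply allows.

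\begin{observ}
If no fraction in $\Gamma$ exceeds $\frac13$, then Theorem \ref{thm:line} holds with $\FMP_1$ in place of $\FMP_2$.
\end{observ}
\noindent\textbf{Reason:} The private boys of staircases have supply at most $1$. Every other supply in the proof is at most three times the largest fraction.

\section{Unit Supplies: Hall's Condition Meets Satisfiability}\label{sec:two}

We return to the original model, where every supply is exactly $1$. Consider the lists
\[
\T_{\rm A}=\{(0.8,\,0,\,0.2),\ (0,\,0.55,\,0.45)\},\qquad
\T_{\rm B}=\{(0.8,\,0,\,0.2),\ (0.55,\,0.15,\,0.3)\}.
\]
Neither has a step. Nevertheless $\FMP(\{\T_{\rm A}\})$ is a subclass of 2-SAT, and $\FMP(\{\T_{\rm B}\})$ is a P-complete subclass of Horn-SAT, as we verify in Appendix \ref{app}. The second class contains both forks and triples, so their mere presence no longer implies hardness.

\begin{definition}
A list is \textbf{two-level} if for each boy $b$ the fraction $t(b)$ takes at most two values, zero included, as $t$ ranges over the list.
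\end{definition}

Examples include $\T_{\rm A}$ and $\T_{\rm B}$, all lists whose tradeoffs use disjoint sets of boys, and all lists whose nonzero fractions are equal. Nothing in this section uses the fact that the fractions of a tradeoff sum to $1$.

An instance with two-level lists is equivalent to a network whose agents are the girls and the boys. A girl and a boy share a token when he occurs in her list with two different fractions. A girl is satisfied if she has a tradeoff that uses the higher fraction only where she holds the token. A boy is satisfied if his load is at most $1$ when the girls holding his tokens use their higher fractions and all other girls use their least fractions.

A \textbf{clause} of an agent is a minimal set of its ports that it cannot do without. The agent is satisfied iff it holds a port from each of its clauses. A network is thereby a CNF formula, with the tokens as variables and the ports as literals. Let $E$ be the set of tokens. The following two conditions are clearly necessary for solvability.

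\begin{enumerate}
\item[(H)] \textbf{Weighted Hall condition.} For all weights $w:E\to\mathbb{R}_{\ge0}$,
\[
\sum_v\ \min_{X\in\F_v}w(X)\ \le\ w(E),
\]
where the minimum over an empty family is $\infty$.
\item[(U)] \textbf{Propagation condition.} There is no token for which both assignments lead to a contradiction by unit propagation.
\end{enumerate}

\begin{theorem}\label{thm:two} \textbf{Two-Level Marriage Theorem}
Let $\Gamma$ be a finite set of two-level lists. If some unsolvable instance of $\FMP(\Gamma)$ satisfies (H) and (U), then $\FMP(\Gamma)$ is NP-Complete. Otherwise (H) and (U) decide $\FMP(\Gamma)$ in polynomial time.
\end{theorem}

The proof builds an entire reduction out of copies of parts of one counterexample. The idea of forcing values with a minimal unsatisfiable instance is that of Kratochv\'il, Savick\'y and Tuza \cite{KST}. We also use a version of the implication digraph of \cite{APT} and the autarky argument of \cite{MS}.

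\begin{proof}
We first check that the conditions can be tested in polynomial time. Let $\gamma$ be the least difference between the two levels of a slot in $\Gamma$. A boy can do without at most $1/\gamma$ of his tokens, and a girl has boundedly many tokens. So all families and clauses can be listed in polynomial time, which takes care of (U). By linear programming duality, (H) holds iff there are probability distributions on the families $\F_v$ such that, for each token, the probabilities with which its two agents hold it sum to at most $1$. This is a linear program of polynomial size.

Now fix an unsolvable instance satisfying (H) and (U), and let $N$ be its network.

\medskip
\noindent\emph{Step 1: Rewiring.} An \textbf{assembly} is a network made of copies of agents of $N$, in which each token joins a copy of a port to a copy of its mate, and all remaining ports are granted. Every assembly can be turned into an equivalent instance of $\FMP(\Gamma)$ of linear size, as follows.

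Each copy of a girl keeps her list. If a slot's port is joined to a copy of a boy, that copy fills the slot. Her other slots get private boys. Next, consider a copy of a boy $b$, and an original girl $g$ who names $b$ but has no copy joined to this copy of $b$. Add a dummy girl with the list of $g$, with this copy in the slot of $b$ and private boys elsewhere. The dummy can always use the least fraction in that slot, and can never use less. So each copy of a girl or boy is subject to exactly its original constraint with the unjoined ports granted.

\medskip
\noindent\emph{Step 2: Denying ports.} To \textbf{double} a token is to grant both of its ports. Doubling preserves (H), by giving the token weight $0$. It preserves (U), since it only deletes clauses. Starting from $N$, double tokens for as long as this can be done while keeping the network unsolvable. Call the result $N_1$. It is an assembly.

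Let $\alpha$ be a port of $N_1$. In a new copy of $N_1$, separate $\alpha$ from $\bar\alpha$ and grant $\alpha$. If $\bar\alpha$ is held, this copy is solvable, by the choice of $N_1$. If $\bar\alpha$ is not held, it is unsolvable, because $N_1$ is. Joining this $\bar\alpha$ to any other copy of $\alpha$ therefore has exactly the effect of denying that copy. Consequently we may use arbitrary minors of the agents of $N_1$ in an assembly, at a constant factor cost in size. Tokens must still join mates.

\medskip
\noindent\emph{Step 3: Strong connectivity.} Suppose a clause has a single port, and assign its token accordingly. This preserves (U), since unit propagation would make the assignment anyway. It preserves (H), by giving the token a sufficiently large weight. Starting from $N_1$, make such assignments, and double tokens whose doubling leaves the network unsolvable, until neither is possible.

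The resulting network $N_2$ is unsolvable and satisfies (H) and (U), and its agents are minors of those of $N_1$. Doubling any of its tokens makes it solvable. It has no empty clause, by (H), so each of its clauses has at least two ports. Being unsolvable, it has at least one clause.

Form a digraph $D$ on the ports of $N_2$, with an arc $\bar\alpha\to\beta$ whenever $\alpha$ and $\beta$ are distinct ports of one clause. We claim that $D$ is strongly connected. Let $S$ be a strong component that no arc leaves, and let $Z$ be the set of tokens having a port in $S$. By doubling a token of $Z$, we see that the clauses not involving $Z$ can be satisfied simultaneously.

Suppose $S$ contains no pair of mates. Assign the tokens of $Z$ so that every port in $S$ is held, and consider a clause containing a port $\alpha$ of such a token. Either $\alpha\in S$, or $\bar\alpha\in S$ and then all the other ports of the clause are in $S$. In both cases the clause is satisfied. So $N_2$ is solvable, a contradiction.

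Hence $S$ contains a pair of mates. The map $\alpha\mapsto\bar\alpha$ reverses the arcs of $D$, so it permutes the strong components, and it must carry $S$ to itself. Thus $S$ contains both ports of each token of $Z$, and any clause involving $Z$ involves only $Z$. If there were a token outside $Z$, doubling it would show that these clauses too can be satisfied simultaneously, and again $N_2$ would be solvable. So $S$ is all of $D$.

\medskip
\noindent\emph{Step 4: A triple and a fork.} Let $C$ be a clause and $C'\subseteq C$. Grant the agent's ports outside $C$ and deny those in $C\setminus C'$. By the minimality of $C$, the resulting minor is satisfied iff it holds a port of $C'$.

If every clause of $N_2$ had two ports, the arcs of $D$ would be steps of unit propagation. Paths from a port to its mate and back would then violate (U). So some clause has at least three ports, and some agent of $N_2$ has a triple as a minor.

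Suppose no agent of $N_2$ has a fork as a minor. By Lemma \ref{lem:fork}, the indicator vectors of the minimal members of each $\F_v$ form a set of step $1$. Apply Theorem \ref{thm:sum}, with the tokens as coordinates and $c$ identically $1$. Its condition is (H) for weights in $\{0,1\}$, and its conclusion is that $N_2$ is solvable. So some agent does have a fork as a minor.

\medskip
\noindent\emph{Step 5: Joining arbitrary ports.} Let $\alpha$ and $\beta$ be any ports of $N_2$, possibly equal. By Step 3 there is a directed walk $\alpha=\alpha_0\to\alpha_1\to\dots\to\alpha_k=\bar\beta$ with $k\ge1$. By the first paragraph of Step 4, the $i$th arc gives a minor $A_i$ with two ports, $\bar\alpha_{i-1}$ and $\alpha_i$, that is satisfied iff it holds one of them. Given copies of $\alpha$ and $\beta$, place $A_1,\dots,A_k$ in a row between them and join consecutive ports. All of these joins are between mates.

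The $k$ new agents have $k+1$ tokens among them and need one each. They can spare the token at either end of the row, but not both. The row therefore acts as a single token shared by the given copies of $\alpha$ and $\beta$.

We can now turn any network of triples and forks into an equivalent assembly of linear size. By Step 1 and Lemma \ref{lem:sat}, $\FMP(\Gamma)$ is NP-hard. It is plainly in NP.
\end{proof}

\section{Suggested Further Problems}

\begin{enumerate}[1.]
\item Is $\FMP(\Gamma)$ either in P or NP-Complete for every finite $\Gamma$? Our theorems leave open the combination of unit supplies with three or more levels.
\item The criterion of Theorem \ref{thm:line} can be read off from the lists, but that of Theorem \ref{thm:two} refers to all instances. Can one decide, given a finite set of two-level lists, on which side it falls?
\item For which $\Gamma$ can the largest number of simultaneously satisfiable girls be found in polynomial time? Non-bipartite matching enters here, as it does in \cite{HJM}.
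\end{enumerate}

\appendix
\section{Verification of the 2-SAT and Horn-SAT Examples}\label{app}

In both examples we regard each girl as a Boolean variable, TRUE when she takes her second tradeoff. Slots that we do not mention are filled by private boys.

\subsection{The List $\T_{\rm A}$}

The low and high fractions of the three slots are $(0,0.8)$, $(0,0.55)$ and $(0.2,0.45)$. If a boy receives three high fractions, he is still overdrawn after the smallest is lowered, since those three slots then contribute at least $1.1$. So every clause of a boy has at most two ports, and each instance is a 2-SAT formula in the girls.

This class shows that (U) cannot be omitted from Theorem \ref{thm:two} unless P = NP. Let one boy fill the second slots of $g_1$ and $g_2$, which says $\neg(g_1\wedge g_2)$. Let another fill the third slot of $g_1$ and the first slot of $g_2$, which says $g_1\to g_2$. Then $g_1$ must be FALSE. Repeat this with $g_3$ and $g_4$, and let one boy fill the first slots of $g_1$ and $g_3$, which says $g_1\vee g_3$. The instance is unsolvable. Yet (H) holds: let each girl take each tradeoff with probability $\frac12$, let each shared boy hold one of his two tokens at random, and let the private boys hold nothing.

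\subsection{The List $\T_{\rm B}$}

A boy who fills the first slots of two girls is overdrawn. Otherwise each boy has at most one girl whose being FALSE raises his load, so his constraint is a conjunction of Horn clauses.

For P-hardness, consider a boy who fills the first slot of $g$.
\begin{enumerate}[(1)]
\item If he also fills the second slots of $g'$ and $g''$, he says $(g'\wedge g'')\to g$.
\item If he also fills the second slot of $g'$ and the third slot of $g''$, he says $(g'\vee g'')\to g$.
\item If he also fills the third slots of two new girls, he forces $g$ to be TRUE.
\end{enumerate}
Finally, a boy who fills the third slots of five girls forces all five to be FALSE. Thus each girl has one input slot and two output slots. Either output can be passed to a further girl by (2), with a new girl as the other input, so a value can be copied to as many second and third slots as we need. We can therefore simulate a monotone circuit on a given input and forbid its output to be TRUE. The instance is solvable iff the circuit evaluates to FALSE, and deciding this is P-complete \cite{Gold}.

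\end{document}
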